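\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\net}{\mathscr{N}}
\newcommand{\done}{\hfill$\square$\par\medskip}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf Proof of #1:}\ }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\begin{document}
\title{A short proof of the solvability criterion for 3-source 3-terminal
sum-networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $3s/3t$ sum-network is a directed acyclic network of unit-capacity links in
which each of three terminals must compute the sum of three source symbols from
a finite field. Suppose that every source has a path to every terminal. Shenvi
and Dey characterized the solvability of such a network, over each finite field,
by the cuts formed by two edges. They also showed that a solvable network has a
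linear solution over every field other than $F_2$, that a network solvable over
$F_2$ has an XOR solution over every field, and that a nonsolvable network has
capacity $2/3$. Their proof is a long case analysis which relies on the
structure of double-unicast networks. We give a short proof of all these
statements. Apart from three easy cases, the network splits into three
independent two-source problems, and each terminal then has one coefficient to
adjust. The only result used without proof is Menger's theorem.
\end{abstract}

\begin{IEEEkeywords}
Network coding, function computation, sum-networks, XOR codes
\end{IEEEkeywords}

\section{Introduction}
The nodes of a network can often deliver more by combining their incoming
symbols than by forwarding them~\cite{ahlswede}. For multicast, the best rate is
determined by cuts and is attained by linear codes~\cite{ahlswede,li,koetter}.
Much less is known when the terminals ask for a function of several sources.
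The sum over a finite field is the basic example, and its study on general
acyclic networks began with~\cite{ramamoorthy}.

Three sources and three terminals form the smallest case in which
source-terminal connectivity does not guarantee a solution~\cite{RDK,RL}.
This case has been approached in three ways.
\begin{enumerate}
\item {\bf Labeling by reachability:} Langberg and Ramamoorthy~\cite{LR,RL}
label a node by the sources that reach it and the terminals that it reaches.
They prove that two edge-disjoint paths for each source-terminal pair suffice
for solvability. This condition is not necessary.

\item {\bf Counting disconnected pairs:} Shenvi and Dey~\cite{SD} obtain the
exact criterion, stated as Theorems~\ref{th:one} and~\ref{th:two} below. They
divide networks according to the largest number of source-terminal pairs that
one edge disconnects. The proof uses twelve lemmas and several levels of cases,
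and it imports the ``grail'' subnetworks of their double-unicast
paper~\cite{SDunicast}.

\item {\bf Region decomposition:} Song, Cai, Yuen and Feng~\cite{song1,song2}
develop a theory for a class of networks with three sources and any number of
terminals. For three terminals it yields another criterion, a forbidden
structure in a contracted graph, which can be tested in linear time.
Solvability there means linear solvability over some finite field.
\end{enumerate}
We show that the labels of the first approach, together with one application of
Menger's theorem, give the full results of the second.

\subsection{Standard definitions and earlier results}
A $3s/3t$ sum-network $\net$ is a finite directed acyclic multigraph with
sources $s_1,s_2,s_3$ and terminals $t_1,t_2,t_3$. Source $s_i$ holds a symbol
$x_i$ of a finite field $F$, and every terminal demands $x_1+x_2+x_3$. In a
{\it code}, each edge carries one symbol of $F$, computed from the symbols
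available at its tail.

\begin{definition}
$\net$ is {\it connected} if each source has a path to each terminal. It is
{\it solvable over $F$} if some code over $F$, linear or not, meets all three
demands, and {\it linearly solvable over $F$} if a linear code does. It is
{\it solvable} if it is solvable over some field, and {\it nonsolvable}
otherwise.
\end{definition}

\begin{definition}
An {\it XOR code} is a linear code whose nonzero local coefficients are all
$\pm1$. We call $\net$ {\it XOR solvable} if one XOR code solves it over every
field.
\end{definition}

\begin{definition}
In a {\it $(k,n)$ code} the source messages lie in $F^k$ and the edges carry
elements of $F^n$. The {\it capacity} over $F$ is the supremum of $k/n$ over all
$(k,n)$ codes, linear or not, that meet the demands.
\end{definition}

Several ingredients of our argument come from earlier work. We list them here,
and prove below the versions that we need.

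$\bullet$ The two-source code of Lemma~\ref{lem:greedy} is due to
Ramamoorthy~\cite{ramamoorthy}, and the reversal in Lemma~\ref{lem:reverse} to
Rai and Dey~\cite{RD}. The achievability of rate $2/3$ is from~\cite{RDS}.

$\bullet$ Ramamoorthy and Langberg~\cite{RL} dispose of nodes joined to three
sources and at least two terminals, or the reverse. They observe that the
remaining label classes can be coded independently, and that an edge leading to
only one terminal can be left to that terminal. Lemmas~\ref{lem:align},
\ref{lem:skeleton} and~\ref{lem:class}A build on these ideas.

$\bullet$ The loose case of Lemma~\ref{lem:class}B replaces the grail codes
of~\cite{SDunicast} and \cite[Lemmas 11 and 12]{SD}; see also~\cite{wang}. The
vertex $g$ in its proof plays the role of a region leader in~\cite{song2}, and
the use of three interchangeable linear forms is familiar from~\cite{FS}.
Lemma~\ref{lem:bypass} is a version of \cite[Claim 1]{SDunicast}.

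$\bullet$ The two impossibility arguments, in parts B and C of
Theorem~\ref{th:critical}, are shortened from~\cite{SD}, where the capacity bound
in turn follows~\cite{RDS}. The three linear forms in part D are those
of~\cite{SD} up to scaling.

\subsection{Contribution of this paper}
The theorems belong to Shenvi and Dey. Our contribution is a simpler proof of
their difficult half, which constructs a code whenever there is no obstruction.

1. We reduce the construction to three independent two-source problems. Their
solutions are combined by one rule, applied separately at each terminal.

2. We solve the two-source problem directly from Menger's theorem, with no
classification of subnetworks.

Section~\ref{sec:notation} sets up the terminology. Section~\ref{sec:results}
states the theorems and lemmas, Section~\ref{sec:proofs} proves them, and
Section~\ref{sec:conclusion} has closing remarks.

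\section{Notation and new definitions}\label{sec:notation}
From now on $\net$ is a connected $3s/3t$ sum-network. We regard $s_i$ as an
imaginary edge which brings $x_i$ into the $i$th source, and $t_j$ as an
imaginary edge which carries the output of the $j$th terminal. If the head of
$e$ is the tail of $e'$, then $e$ is a {\it predecessor} of $e'$ and $e'$ is a
{\it successor} of $e$. A path is a sequence of edges, each a predecessor of the
next. Its first edge {\it reaches} its last; in particular, an edge reaches
itself. A set of edges, or a single edge, {\it cuts $(i,j)$} if it meets every
path from $s_i$ to $t_j$.

\begin{definition}\label{def:critical}
For a given labeling of the sources and terminals, edges $e_1,e_2$ form a
{\it critical pair} if $e_1$ cuts $(1,3)$ and $(3,1)$, $e_2$ cuts $(2,3)$ and
$(3,2)$, the set $\{e_1,e_2\}$ cuts $(3,3)$, and no path contains both edges.
\end{definition}

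For an edge $e$, put
\[
S(e)=\{i: s_i \text{ reaches } e\},\qquad T(e)=\{j: e \text{ reaches } t_j\}.
\]
Along a path, $S$ can only grow and $T$ can only shrink. We call $e$
{\it central} if $|S(e)|\ge2$ and $|T(e)|\ge2$. Imaginary edges are never
central.

\begin{definition}
The {\it skeleton} $G$ has as vertices the $s_i$, the $t_j$ and the central
edges. For distinct vertices $u,v$, there is an arc $uv$ if some path of $\net$
from $u$ to $v$ has no central edge in its interior. A {\it code on $G$} gives
$s_i$ the symbol $x_i$, and gives every other vertex a linear combination of the
symbols of its in-neighbours. It is XOR if all coefficients are $0$ or $\pm1$,
and it is a {\it solution} if each $t_j$ gets $x_1+x_2+x_3$.
\end{definition}

The graph $G$ is acyclic, and we fix a topological order on it. Its paths record
the central edges visited by paths of $\net$. Hence a set of central edges cuts
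$(i,j)$ in $G$ exactly when it does so in $\net$.

\begin{definition}
A labeled network is {\it aligned} if $S(e)=T(e)$ and $|S(e)|=2$ for every
central edge $e$. Its central edges then fall into three {\it classes}
\[
K_{ij}=K_{ji}=\{e: S(e)=T(e)=\{i,j\}\},\qquad i\ne j .
\]
The class $K_{ij}$ is {\it tight} if one of its edges cuts both $(i,j)$ and
$(j,i)$. It is {\it loose} if it is neither empty nor tight.
\end{definition}

In an aligned network no path meets two classes, because $S$ grows along paths.
So a vertex of $K_{ij}$ has its in-neighbours in $K_{ij}\cup\{s_i,s_j\}$ and its
out-neighbours in $K_{ij}\cup\{t_i,t_j\}$. Also, for $i\neq j$, every central
edge on a path from $s_i$ to $t_j$ belongs to $K_{ij}$.

\begin{definition}
An {\it $ij$-code} assigns symbols to the vertices of $K_{ij}$ as in a code on
$G$. It {\it delivers} to $t_i$ a linear combination of the symbols of the
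in-neighbours of $t_i$ in $K_{ij}\cup\{s_j\}$, and likewise to $t_j$ from
$K_{ij}\cup\{s_i\}$. It is XOR if all its coefficients are $0$ or $\pm1$.
\end{definition}

Codes for different classes use disjoint sets of arcs, so they can run together.
None of them uses an arc $s_it_i$.

\section{Results}\label{sec:results}
We first state the two theorems of~\cite{SD} in this terminology. The condition
$e_1\nrightarrow e_2$, $e_2\nrightarrow e_1$ of that paper appears here as the
requirement that no path contain both edges. The six conditions of
\cite[Theorem 1]{SD} then say that $e_1,e_2$ is a critical pair and that $e_2$
cuts $(2,2)$.

\begin{theorem}[Solvability {\cite[Theorem 1]{SD}}]\label{th:one}
Let $\net$ be a connected $3s/3t$ sum-network.

A. $\net$ is nonsolvable if and only if, for some labeling, it has a critical
pair $e_1,e_2$ in which $e_2$ also cuts $(2,2)$.

B. If $\net$ is solvable, it is linearly solvable over every field $F\ne F_2$.

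C. If $\net$ is solvable over $F_2$, it is XOR solvable.

D. If $\net$ is nonsolvable, its capacity over every finite field is $2/3$.
\end{theorem}

\begin{theorem}[The binary exception {\cite[Theorem 2]{SD}}]\label{th:two}
For a connected $3s/3t$ sum-network $\net$, the following are equivalent.
\begin{enumerate}
\item $\net$ is linearly solvable over every field $F\neq F_2$, but is not
solvable over $F_2$.
\item For some labeling, $\net$ has a critical pair in which $e_1$ cuts only
$(1,3)$ and $(3,1)$, and $e_2$ cuts only $(2,3)$ and $(3,2)$.
\end{enumerate}
\end{theorem}

Both follow in a few lines from the next statement.

\begin{theorem}\label{th:critical}
Let $\net$ be a connected $3s/3t$ sum-network.

A. If no labeling has a critical pair, then $\net$ is XOR solvable.

\noindent Suppose instead that $e_1,e_2$ is a critical pair.

B. $\net$ is not solvable over $F_2$.

C. If $e_1$ cuts $(1,1)$ or $e_2$ cuts $(2,2)$, then the capacity over every
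finite field is $2/3$.

D. Otherwise, $\net$ is linearly solvable over every field $F\ne F_2$.
\end{theorem}

The constructions use four lemmas. The first two reduce the problem to the
skeleton of an aligned network. The other two concern a single class.

\begin{lemma}\label{lem:align}
Suppose $\net$ is not XOR solvable. Then $|S(e)|=|T(e)|=2$ for each central edge
$e$, and two central edges have the same set $S$ if and only if they have the
same set $T$. Consequently, $\net$ is aligned after a relabeling of the
terminals.
\end{lemma}

\begin{lemma}\label{lem:skeleton}
A solution on $G$ yields a linear solution of $\net$ over the same field. An XOR
solution on $G$ yields an XOR solution of $\net$.
\end{lemma}

\begin{lemma}\label{lem:class}
Let $\net$ be aligned and $i\ne j$.

A. If $K_{ij}\neq\emptyset$, then for any linear combination of $x_i$ and $x_j$,
some $ij$-code delivers it to both $t_i$ and $t_j$.

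B. Some XOR $ij$-code delivers $x_j+\alpha x_i$ to $t_i$ and $x_i+\beta x_j$ to
$t_j$, where
\[
\begin{array}{ll}
\alpha=\beta=0 & \text{if $K_{ij}$ is empty},\\
\alpha=\beta=1 & \text{if $K_{ij}$ is tight},\\
\alpha,\beta\in\{0,1\}\text{ may be chosen independently}
 & \text{if $K_{ij}$ is loose}.
\end{array}
\]
\end{lemma}

\begin{lemma}\label{lem:bypass}
Let $\net$ be aligned, and let $e\in K_{ij}$ cut $(i,j)$ and $(j,i)$. Then every
path from $s_i$ to $t_i$ that meets $K_{ij}$ contains $e$.
\end{lemma}

\section{Proofs}\label{sec:proofs}
We begin with the standard tools. Menger's theorem~\cite{menger} is used in the
following form. Let $a,b,g$ be distinct vertices of a finite directed graph, and
suppose that $a$ and $b$ both reach $g$. If no vertex other than $g$ lies on all
paths from $\{a,b\}$ to $g$, then some path from $a$ to $g$ and some path from
$b$ to $g$ have only $g$ in common.

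In all constructions, an edge or vertex that is not assigned a symbol carries $0$.

\begin{lemma}[\cite{ramamoorthy}]\label{lem:greedy}
For any two-element set $I\subset\{1,2,3\}$, there is an XOR code in which every
edge $e$ other than $s_1,s_2,s_3$ carries $\sum_{i\in S(e)\cap I}x_i$.
\end{lemma}
{\it Proof:} The set $S(e)\cap I$ is the union of the corresponding sets of the
predecessors of $e$. If it is nonempty, it equals one of them or is the union of
two different singletons among them. So $e$ copies one symbol or adds two.\done

\begin{lemma}\label{lem:tree}
Let $D$ be a set of edges containing no $s_i$, in which every edge except one,
$r$, has a successor in $D$. Suppose given symbols are carried by edges outside
$D$ that have successors in $D$. By coding on $D$, any linear combination of
these symbols can be placed on $r$, using only its own coefficients and $0,1$.
\end{lemma}
{\it Proof:} Each edge of $D\setminus\{r\}$ passes its symbol to one chosen
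successor in $D$. Each of the outside edges does the same, with the desired
coefficient. Each edge of $D$ adds what is passed to it. The choices form a tree
directed towards $r$, so every term arrives at $r$ exactly once.\done

\begin{lemma}[\cite{RD}]\label{lem:reverse}
XOR solvability is preserved when all edges are reversed and the sources and
terminals are exchanged.
\end{lemma}
{\it Proof:} The coefficient of $x_i$ on $t_j$ is the sum, over all paths from
$s_i$ to $t_j$, of the product of the local coefficients along the path. Keep the
coefficient of each pair of consecutive edges when reversing. All nine sums
remain equal to $1$.\done

\pf{Lemma~\ref{lem:align}}
We show that $\net$ is XOR solvable in each of three cases.

{\it Case 1: Some edge $e$ has $|S(e)|=|T(e)|=3$.}
Apply Lemma~\ref{lem:tree} to the edges other than the $s_i$ that reach $e$.
This places $x_1+x_2+x_3$ on $e$, and the edges reached from $e$ copy it.

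{\it Case 2: For some two-element set $I$, every terminal is reached from the set
$X=\{e:S(e)=I\}$.}
Say $I=\{1,2\}$. On the edges not reached from $s_3$, use
Lemma~\ref{lem:greedy}. Let an edge reached from $s_3$ carry $x_1+x_2+x_3$ if it
is also reached from $X$, and $x_3$ otherwise. An edge of the second kind is
$s_3$ or can copy a predecessor. An edge of the first kind has a predecessor
reached from $X$, which carries $x_1+x_2$ or the full sum. It also has a
predecessor reached from $s_3$, which carries $x_3$ or the full sum. So it can
copy one of these symbols or add the two. Every $t_j$ is of the first kind.

{\it Case 3: For some two-element set $J$, every source reaches the set
$\{e:T(e)=J\}$.}
This is Case 2 for the reversed network, so Lemma~\ref{lem:reverse} applies.

By hypothesis, none of these cases occurs. A central edge with
$(|S|,|T|)=(3,3)$, $(2,3)$ or $(3,2)$ would give Case 1, 2 or 3 respectively.
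Two different two-element sets cover $\{1,2,3\}$. Hence central edges with equal
$S$ and different $T$ would give Case 2, and central edges with equal $T$ and
different $S$ would give Case 3. Thus sending the index missing from $T(e)$ to
the index missing from $S(e)$, for central $e$, defines a partial injection of
$\{1,2,3\}$. Extend it to a permutation and relabel the terminals
accordingly.\done

\pf{Lemma~\ref{lem:skeleton}}
Let every edge with $S(e)=\{i\}$ carry $x_i$, by copying. Put
\[
D_j=\{e:|S(e)|\ge2,\ T(e)=\{j\}\}.
\]
A path from $s_i$ to $t_j$ consists of edges with $S=\{i\}$, then central edges
(possibly none), and then edges of $D_j$, the last of which is $t_j$.

Now give the central edges, in order, their symbols from $G$. This is possible
because, if $uv$ is an arc with $v$ central, the description of paths shows that
a predecessor of $v$ carries the symbol of $u$. Similarly, if $ut_j$ is an arc,
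the symbol of $u$ is carried by an edge outside $D_j$ with a successor in $D_j$.
The sets $D_j$ are disjoint, so Lemma~\ref{lem:tree} gives each $t_j$ its symbol
from $G$. Different in-neighbours are represented by different edges, so every
coefficient used is $0$, $1$ or a coefficient of the code on $G$.\done

\pf{Lemma~\ref{lem:class}}
We work in $G$, with $(i,j)=(1,2)$ and $K=K_{12}$.

If $K\ne\emptyset$, its first vertex has both $s_1$ and $s_2$ as in-neighbours.
It can form any combination of $x_1$ and $x_2$, which is then copied along paths
to $t_1$ and $t_2$. This proves part A and the tight case of part B. If
$K=\emptyset$, then $s_2t_1$ and $s_1t_2$ are arcs, which proves the empty case.

Let $K$ be loose. Its last vertex $z$ has arcs to both $t_1$ and $t_2$. Let $g$
be the first vertex of $K$ that lies on all paths from $\{s_1,s_2\}$ to $z$;
possibly $g=z$. Fix a path $Z$ from $g$ to $z$. We record two facts.

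(i) Since $K$ is loose, $g$ fails to cut $(1,2)$ or $(2,1)$. By symmetry, assume
that a path $W$ from $s_1$ to $t_2$ avoids $g$. Then $W$ is disjoint from $Z$.
Otherwise we could follow $W$ and then $Z$ to reach $z$ without visiting $g$.

(ii) No vertex other than $g$ lies on all paths from $\{s_1,s_2\}$ to $g$. Such a
vertex could not be a source, since both sources reach $g$. So it would be an
earlier vertex of $K$ on all paths to $z$. By Menger's theorem, there are paths
$P$ from $s_1$ to $g$ and $Q$ from $s_2$ to $g$ that share only $g$.

Put
\[
d=x_2+\alpha x_1,\qquad c=x_2+(1-\alpha)x_1 .
\]
Then $\{x_1,c,d\}=\{x_1,\,x_2,\,x_1+x_2\}$, and any two of these three forms give
the third by an addition or a subtraction.

Send $x_1$ along the interior of $P$ and $c$ along the interior of $Q$. For the
latter, if $Q$ has a first interior vertex $q$, also send $x_1$ along the
interior of some path from $s_1$ to $q$. This interior precedes $q$, so it misses
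$Q$ and $Z$, and it agrees with $P$ wherever they meet. The vertex $q$ then sees
$x_1$ and $x_2$, and forms $c$.

Now $g$ sees $x_1$ from $P$, and $c$ or $x_2$ from $Q$. So it can form $d$, which
we copy along $Z$. Both terminals see $d$ at $z$, and this is the form required
at $t_1$.

Finally, take the last vertex of $W$ that already has a symbol; there is one,
since $s_1$ has a symbol. By (i), this symbol is $x_1$ or $c$. Copy it along the
rest of $W$. Then $t_2$ sees two different forms among the three, and so obtains
$x_1+\beta x_2$.\done

\pf{Lemma~\ref{lem:bypass}}
Suppose a path $R$ from $s_i$ to $t_i$ avoids $e$ and contains $h\in K_{ij}$. A
path from $s_j$ to $h$, continued along $R$ to $t_i$, must contain $e$. So $e$
reaches $h$. The part of $R$ up to $h$, continued to $t_j$, must also contain
$e$. So $h$ reaches $e$. As $h\ne e$, this contradicts acyclicity.\done

\pf{Theorem~\ref{th:critical}}

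{\it Part A.}
By Lemmas~\ref{lem:align} and~\ref{lem:skeleton}, we may assume that $\net$ is
aligned and work in $G$. Run the codes of Lemma~\ref{lem:class}B on the three
classes, and let each terminal add the two forms delivered to it. For
$\{i,j,k\}=\{1,2,3\}$, terminal $t_i$ obtains
\[
x_j+x_k+(\alpha_{ij}+\alpha_{ik})\,x_i .
\]
Here $\alpha_{ij}$ is $0$ if $K_{ij}$ is empty and $1$ if it is tight. If it is
loose, we may choose $\alpha_{ij}\in\{0,1\}$ independently of $\alpha_{ji}$.
So the terminals can be treated separately, and by symmetry we consider $t_3$.

If $s_3t_3$ is an arc, $t_3$ uses it to add $(1-\alpha_{31}-\alpha_{32})x_3$.
This coefficient is $0$ or $\pm1$.

Otherwise, every path from $s_3$ to $t_3$ meets $K_{13}$ or $K_{23}$, so these
classes are not both empty. Nor are they both tight. Indeed, suppose
$e_1\in K_{13}$ and $e_2\in K_{23}$ witness tightness. No path contains both, and
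together they cut $(3,3)$ by Lemma~\ref{lem:bypass}, so they form a critical
pair. Therefore one class is loose, or one is empty and the other is tight.
Either way we can take $\alpha_{31}+\alpha_{32}=1$. This proves part A.

\smallskip
For the other parts we need the following.

\begin{observation}\label{obs:critical}
A critical pair satisfies $S(e_1)=T(e_1)=\{1,3\}$ and $S(e_2)=T(e_2)=\{2,3\}$.
Beyond the pairs in Definition~\ref{def:critical}, $e_1$ can cut only $(1,1)$,
and $e_2$ can cut only $(2,2)$.
\end{observation}
Indeed, $S(e_1)$ and $T(e_1)$ contain $1$ and $3$ by connectivity. If either
contained $2$, then $e_1$ would lie on a path from $s_2$ to $t_3$ or from $s_3$
to $t_2$, and that path would also contain $e_2$. The same argument applies to
$e_2$. Each of the two edges thus lies on a path from $s_3$ to $t_3$, which
avoids the other. So neither cuts $(3,3)$ alone, and the observation follows.

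Consider any $(k,n)$ code that meets the demands. By the observation, $e_1$ and
$e_2$ carry messages $Y_1=Y_1(x_1,x_3)$ and $Y_2=Y_2(x_2,x_3)$. For any edge set
$C$, the output of $t_j$ is a function of the messages on $C$ and of those $x_i$
for which $C$ does not cut $(i,j)$. To see this, substitute the local encoding
functions backwards from $t_j$, stopping at $C$. Applying this at $t_1$ with
$x_2=0$, at $t_2$ with $x_1=0$, and at $t_3$, we get
\begin{equation}\label{eq:det}
(x_1,Y_1)\text{ determines }x_3,\qquad
(x_2,Y_2)\text{ determines }x_3,\qquad
(Y_1,Y_2)\text{ determines }x_1+x_2+x_3 .
\end{equation}

{\it Part B.}
Take $F=F_2$ and $k=n=1$. By \eqref{eq:det}, flipping $x_3$ flips $Y_1$. Flipping
$x_1$ changes the sum but not $Y_2$, so it also flips $Y_1$. Hence
$Y_1(0,0)=Y_1(1,1)$, and likewise $Y_2(0,0)=Y_2(1,1)$. The inputs $(0,0,0)$ and
$(1,1,1)$ then have the same $(Y_1,Y_2)$ and different sums, contrary to
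\eqref{eq:det}.

\smallskip
{\it Part C.}
Exchanging the indices $1$ and $2$ if necessary, assume that $e_2$ cuts $(2,2)$.
The output of $t_2$ is then a function of $(x_1,Y_2)$. Setting $x_1=0$ shows that
$Y_2$ determines $x_2+x_3$. Together with \eqref{eq:det}, this means that
$(Y_1,Y_2)$ determines $x_1$, then $x_3$, and then $x_2$. Thus
$|F|^{3k}\le|F|^{2n}$, so $k/n\le2/3$.

To attain this rate, write $x_i=(a_i,b_i)\in F^2$. Three uses of
Lemma~\ref{lem:greedy} give every terminal
\[
a_1+(a_2-b_2),\qquad b_1+(b_3-a_3),\qquad b_2+a_3 ,
\]
since each is a sum of symbols formed at two sources. Adding the third to each of
the first two gives $a_1+a_2+a_3$ and $b_1+b_2+b_3$.

\smallskip
{\it Part D.}
By part B, Lemma~\ref{lem:align} applies. By Observation~\ref{obs:critical}, a
central edge with $S=\{1,3\}$ or $S=\{2,3\}$ therefore has $T=S$, and one with
$S=\{1,2\}$ must have the remaining set $T=\{1,2\}$. So the given labeling is
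aligned, with $e_1\in K_{13}$ and $e_2\in K_{23}$.

Choose $\lambda\in F\setminus\{0,1\}$ and put
\[
u=x_1+\lambda x_3,\qquad v=x_2+(1-\lambda)x_3,\qquad
w=(1-\lambda)u-\lambda v=(1-\lambda)x_1-\lambda x_2 .
\]
The span of any two of these forms contains $u+v=x_1+x_2+x_3$. By
Lemma~\ref{lem:class}A, the class $K_{13}$ delivers $u$ to $t_1$ and $t_3$, and
$K_{23}$ delivers $v$ to $t_2$ and $t_3$. It remains to give $w$ to $t_1$ and
$t_2$.

If $K_{12}\ne\emptyset$, Lemma~\ref{lem:class}A does this. If $K_{12}=\emptyset$,
then $s_2t_1$ is an arc. Some path from $s_1$ to $t_1$ avoids $e_1$, and so
avoids $K_{13}$ by Lemma~\ref{lem:bypass}. This path has no central edge, so
$s_1t_1$ is an arc too. Hence $t_1$ can form $w$ itself, and by symmetry so can
$t_2$. Lemma~\ref{lem:skeleton} now gives a linear solution of $\net$.\done

\pf{Theorem~\ref{th:one}}

{\bf Sufficiency:} If $e_2$ cuts $(2,2)$ in a critical pair, the capacity is
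$2/3$ by Theorem~\ref{th:critical}C. In particular, $\net$ is nonsolvable.

{\bf Necessity:} Suppose no labeling has such a pair. By the symmetry between the
indices $1$ and $2$, there is also no critical pair in which $e_1$ cuts $(1,1)$.
So Theorem~\ref{th:critical}A or~\ref{th:critical}D applies, and $\net$ is
linearly solvable over every $F\ne F_2$.

These two statements prove parts A, B and D. For part C, a network solvable over
$F_2$ has no critical pair by Theorem~\ref{th:critical}B, so it is XOR solvable
by Theorem~\ref{th:critical}A.\done

\pf{Theorem~\ref{th:two}}

{\bf Sufficiency:} Statement 2) implies statement 1) by
Theorem~\ref{th:critical}B and~\ref{th:critical}D.

{\bf Necessity:} Assume statement 1). There is a critical pair by
Theorem~\ref{th:critical}A. Since $\net$ is solvable,
Theorem~\ref{th:critical}C shows that $e_1$ does not cut $(1,1)$ and $e_2$ does
not cut $(2,2)$. Observation~\ref{obs:critical} then gives statement 2).\done

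\section{Conclusion}\label{sec:conclusion}
We have reproved the characterization of connected $3s/3t$ sum-networks due to
Shenvi and Dey, including its statements on nonlinear codes, XOR codes and
capacity. The proof also explains the shape of the obstruction. Each terminal
$t_i$ is served by two classes, and the XOR construction fails only when both are
tight and no path from $s_i$ to $t_i$ avoids them. The symbol $x_i$ is then
counted twice. A field with more than two elements allows its coefficient to be
split as $\lambda+(1-\lambda)$, provided that the other two terminals can
compensate.

The reduction to three classes uses the fact that two different pairs cover a
set of three indices. It does not extend as it stands to more sources or
terminals.

\begin{thebibliography}{99}
\bibitem{ahlswede}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,''
{\em IEEE Trans. Inform. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.

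\bibitem{li}
S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' {\em IEEE
Trans. Inform. Theory}, vol.~49, no.~2, pp.~371--381, 2003.

\bibitem{koetter}
R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,''
{\em IEEE/ACM Trans. Networking}, vol.~11, no.~5, pp.~782--795, 2003.

\bibitem{ramamoorthy}
A.~Ramamoorthy, ``Communicating the sum of sources over a network,'' in
{\em Proc. IEEE ISIT}, pp.~1646--1650, 2008.

\bibitem{RDK}
B.~K. Rai, B.~K. Dey, and A.~Karandikar, ``Some results on communicating the sum
of sources over a network,'' in {\em Proc. NetCod}, 2009.

\bibitem{RL}
A.~Ramamoorthy and M.~Langberg, ``Communicating the sum of sources over a
network,'' {\em IEEE J. Select. Areas Commun.}, vol.~31, no.~4, 2013;
arXiv:1001.5319.

\bibitem{LR}
M.~Langberg and A.~Ramamoorthy, ``Communicating the sum of sources in a
3-sources/3-terminals network; revisited,'' in {\em Proc. IEEE ISIT}, 2010.

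\bibitem{SD}
S.~Shenvi and B.~K. Dey, ``On the solvability of 3-source 3-terminal
sum-networks,'' arXiv:1001.4137, 2010.

\bibitem{SDunicast}
S.~Shenvi and B.~K. Dey, ``A simple necessary and sufficient condition for the
double unicast problem,'' in {\em Proc. IEEE ICC}, 2010; arXiv:0909.5268.

\bibitem{song1}
W.~Song, C.~Yuen, K.~Cai, and R.~Feng, ``Network coding for $3$s/$n$t
sum-networks,'' arXiv:1401.3941, 2014.

\bibitem{song2}
W.~Song, K.~Cai, C.~Yuen, and R.~Feng, ``On the solvability of $3$s/$n$t
sum-network---a region decomposition and weak decentralized code method,''
arXiv:1502.00762, 2015.

\bibitem{RD}
B.~K. Rai and B.~K. Dey, ``Feasible alphabets for communicating the sum of
sources over a network,'' in {\em Proc. IEEE ISIT}, 2009.

\bibitem{RDS}
B.~K. Rai, B.~K. Dey, and S.~Shenvi, ``Some bounds on the capacity of
communicating the sum of sources,'' in {\em Proc. IEEE Information Theory
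Workshop}, 2010; arXiv:0907.2090.

\bibitem{wang}
C.-C. Wang and N.~B. Shroff, ``Beyond the butterfly -- a graph-theoretic
characterization of the feasibility of network coding with two simple unicast
sessions,'' in {\em Proc. IEEE ISIT}, 2007.

\bibitem{FS}
C.~Fragouli and E.~Soljanin, ``Information flow decomposition for network
coding,'' {\em IEEE Trans. Inform. Theory}, vol.~52, no.~3, pp.~829--848, 2006.

\bibitem{menger}
K.~Menger, ``Zur allgemeinen Kurventheorie,'' {\em Fund. Math.}, vol.~10,
pp.~96--115, 1927. For the directed form, see A.~Schrijver, {\em Combinatorial
Optimization}, Springer, 2003, ch.~9.
\end{thebibliography}
\end{document}
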